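# How Many Trajectories Does Empirical Variance Minimization Need? A log* Law for Policy-Gradient Baselines

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy-gradient baseline can be trained by least squares (A2C) or by minimizing the empirical variance (EV) of the gradient estimate. Least squares penalizes the error at every visited state, whereas EV sees one sum per trajectory, inside which errors can cancel. We ask how many trajectories EV needs as the horizon $T$ grows. The existing guarantee requires at least of order $T$ trajectories. We show that the answer is the iterated logarithm $\log^*T$. For star-shaped classes of dimension $d$ and long horizons, $\Theta(d\log^*T\cdot\varepsilon^{-1}\log\varepsilon^{-1})$ trajectories are necessary and sufficient, in the worst case, for excess variance $\varepsilon T$. For each binary class the required number is bounded, of order $\log^*T$, or infinite, according to its Littlestone and VC dimensions. Finally, a sample-split version of EV removes the dependence on the horizon.

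## 1 Introduction

Policy-gradient methods in reinforcement learning improve a policy using Monte Carlo estimates of the gradient of its expected return. These estimates are noisy, and the standard remedy is to subtract a baseline from the observed returns. Variance-optimal baselines are well studied [2, 3], and they can be arbitrarily better than the exact value function [4].

Kaledin, Golubev and Belomestny [1], building on [5], train the baseline by minimizing the empirical variance of the estimate over $K$ trajectories. They bound the excess variance by $O(\log K/K)$. Their bound contains the squared supremum of the estimate, which is of order $T^2$ for bounded returns, while the variance itself is $O(T)$. It is therefore informative only for $K\gtrsim T$, although they run the method with as few as 5 to 20 trajectories per update.

Does EV really need more trajectories when the trajectories are longer? Least squares does not, but there is a reason to worry about EV. The baseline enters it through a martingale whose coefficients are evaluated at states that depend on earlier actions. On one trajectory, such martingales are governed by the Littlestone dimension rather than the VC dimension [6, 7], and a binary search defeats even thresholds on a line [8]. With many trajectories, the usual approach counts the behaviours of the class on all $KT$ visited states. This costs a factor $\log T$, as in multi-instance learning [9].

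We show that the true cost is $\log^*T$. Iterated logarithms are known in private learning of thresholds [10, 11], where they depend on the size of the domain. Here one arises for ordinary empirical minimization. The outcome also contrasts with end-to-end autoregressive learning, where essentially all rates between constant and linear in $T$ occur [12].

### 1.1 Main Contributions

- We prove an excess-variance bound on the scale of the variance itself, in which the horizon otherwise enters only through $\log^*$ (Theorem 1).
- We prove a lower bound that, for long horizons, matches it in the dimension, the accuracy and the horizon simultaneously (Theorem 2).
- We determine the growth rate for every binary class of baselines (Theorem 3).
- We show that sample splitting removes the $\log^*$ term (Theorem 4), and that A2C can achieve a smaller variance than EV (Proposition 5).

## 2 EV-Algorithms

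### 2.1 Preliminaries

Fix an MDP with horizon $T$ and discount $\gamma\in(0,1]$, and a policy $\pi_\theta$ with $\theta\in\mathbb R^D$ and expected return $J$. A trajectory is $X=(S_t,A_t,R_t)_{t<T}$. Put
$$G_t=\sum_{t'\ge t}\gamma^{t'-t}R_{t'},\qquad \psi_t=\nabla_\theta\log\pi_\theta(A_t\mid S_t),\qquad H=\sum_{t<T}\gamma^{2t}.$$
Thus $H$ is the effective horizon, and $H=T$ when $\gamma=1$. If $\mathcal F_t$ is the history before action $A_t$, then $\mathbb E[\psi_t\mid\mathcal F_t]=0$.

Each baseline $b:\mathcal S\to\mathbb R$ in a class $\mathcal B$ gives an unbiased gradient estimate $h_b$ with variance $V(b)$:
$$h_b(X)=\sum_{t<T}\gamma^t\big(G_t-b(S_t)\big)\psi_t,\qquad V(b)=\mathbb E\|h_b(X)-\nabla J\|^2 .$$

### 2.2 The Criteria

Given independent trajectories $X_1,\dots,X_K$, the three criteria of [1] are
$$V^{EVm}(b)=\frac1K\sum_k\|h_b(X_k)\|^2,\qquad V^{EVv}(b)=V^{EVm}(b)-\Big\|\frac1K\sum_k h_b(X_k)\Big\|^2,$$
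$$V^{A2C}(b)=\frac1K\sum_k\sum_t\big(G_t^{(k)}-b(S_t^{(k)})\big)^2 .$$

An *EV-minimizer* $\hat b$ minimizes EVm or EVv over $\mathcal B$. All our results hold for both choices. Its *excess variance* is $V(\hat b)-\inf_{\mathcal B}V$. As in the main theorem of [1], we study exact minimizers at a fixed policy.

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$. Then $\log^*x$ is the least $j$ with $\mathrm{tow}(j)\ge x$. The letters $c,C$ denote positive absolute constants. We assume the usual measurability conditions on $\mathcal B$.

## 3 Theoretical Guarantees

### 3.1 Upper Bound for the Excess Variance

**Assumption 1.** $\|\psi_t\|\le1$, $|G_t|\le1$, and $|b|\le1$ for all $b\in\mathcal B$.

**Assumption 2.** $V$ has a minimizer $b_*\in\mathcal B$, and $\mathcal B$ is star-shaped around $b_*$.

**Assumption 3.** There is $\alpha\ge1$ such that, for every probability measure $Q$ on $\mathcal S$ and every $\rho\in(0,1/2]$, the class $\mathcal B$ contains a $\rho$-net in $L^2(Q)$ of size at most $\rho^{-\alpha}$.

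These parallel the assumptions of [1]. Other bounds in Assumption 1 are handled by rescaling. Assumption 3 holds with $\alpha=Cd$ for classes of pseudo-dimension $d\ge 1$ [13]. This includes clipped ReLU networks of fixed architecture with unrestricted weights.

**Theorem 1.** *Let Assumptions 1 and 3 hold. Let $u\ge1$, $K\ge\alpha$ and*
$$m:=\alpha\log^*H+\alpha\log\frac{eK}{\alpha}+u\le K .$$
*With probability at least $1-e^{-u}$, every EV-minimizer has excess variance at most $CH\sqrt{m/K}$. Under Assumption 2 the bound improves to*
$$V(\hat b)-V(b_*)\le CH\,\frac mK\log\frac{eK}m .$$

The proof approximates each baseline along a chain of nets whose precision grows like a tower. Each step of the chain fails on only $O(\alpha)$ trajectories, and about $\log^*H$ steps suffice.

### 3.2 A Matching Lower Bound

In the lower bounds, a baseline sees the state through a feature that we call its *position*. On positions $(i,y)\in\{1,\dots,d\}\times[0,1)$, let $\mathcal B_d$ consist of the functions
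$$b_{\lambda,x}(i,y)=\lambda\,\mathbf 1\{y\le x_i\},\qquad \lambda\in[-1,1],\quad x\in[0,1)^d .$$
This class has pseudo-dimension $O(d)$ and is star-shaped around $0$.

**Theorem 2.** *Let $d\ge1$, $T\ge C$ and $C\le K\le d\,2^{\log^*T}$, and put $m=\min(K,d\log^*T)$. There is a finite two-action MDP with $\gamma=1$ in which $\mathcal B_d$ satisfies Assumptions 1–3 with $b_*=0$ and $V(b_*)=T$, and in which, with probability at least $3/4$, every EV-minimizer satisfies*
$$V(\hat b)-V(b_*)\ge cT\,\frac mK\log\frac{eK}m .$$

The construction also explains the tower. One trajectory can run a binary search for a threshold that correlates with its own actions. A second trajectory does not know the outcome, so it must continue the search in every interval where the first might have stopped. Each additional cooperating trajectory then costs one exponentiation of the horizon.

Take $\gamma=1$, $\alpha\ge C$ and $\varepsilon\le c$, and let $T$ be large in terms of $\varepsilon$. Theorems 1 and 2 show that the worst-case number of trajectories needed under Assumptions 1–3 for excess variance $\varepsilon T$, with probability $3/4$, is
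$$\Theta\Big(\frac{\alpha\log^*T}{\varepsilon}\log\frac1\varepsilon\Big).$$

### 3.3 Which Classes Depend on the Horizon

Let $\mathcal B\subset\{0,1\}^{\mathcal X}$. Consider all finite MDPs with horizon $T$, $\gamma=1$ and positions in $\mathcal X$, together with policies satisfying Assumption 1. Let $K_{\mathcal B}(T,\varepsilon)$ be the least $K_0$ with the following property: in all these problems and for all $K\ge K_0$, with probability at least $3/4$, every EV-minimizer has excess variance at most $\varepsilon T$.

Recall that the Littlestone dimension is the largest depth of a complete binary tree, with nodes labelled by points of $\mathcal X$, in which every root-to-leaf path is realized by a member of $\mathcal B$.

**Theorem 3.** *Fix $\mathcal B$ and a sufficiently small $\varepsilon>0$. As $T\to\infty$:*

*(a) If the Littlestone dimension is finite, then $K_{\mathcal B}(T,\varepsilon)=O(1)$.*

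*(b) If it is infinite and the VC dimension is finite, then $K_{\mathcal B}(T,\varepsilon)=\Theta(\log^*T)$.*

*(c) If the VC dimension is infinite, then $K_{\mathcal B}(T,\varepsilon)=\infty$.*

### 3.4 Removing the Horizon

The *occupation measure* of a trajectory is $H^{-1}\sum_t\gamma^{2t}\delta_{S_t}$. *Split EV* uses two independent batches of $K$ trajectories.

1. Let $\hat Q$ be the average occupation measure of the first batch. Take a smallest $\alpha/(eK)$-net of $\mathcal B$ in $L^2(\hat Q)$.
2. Minimize EVm or EVv over this net on the second batch.

Minimizing over a net is a classical device. Data-dependent nets appear in [14], and nets for a known distribution are used for EV in [5]. We make no claim about computational cost.

**Theorem 4.** *Both bounds of Theorem 1 hold for split EV with $m=\alpha\log(eK/\alpha)+u$.*

### 3.5 Relation to A2C

**Proposition 5.** *In the MDPs of Theorem 2, $\mathbb E V^{A2C}(b)=V(b)$ for every $b$. With probability at least $1-e^{-u}$, every A2C-minimizer has excess variance at most $CT\sqrt{(d+u)/K}$.*

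Take $d=1$, a large fixed $K$, and $\log^*T\ge K$. Then A2C attains variance $(1+O(K^{-1/2}))T$. EV attains at least $(1+c)T$, which is worse than using no baseline.

## 4 Conclusion

The worst-case number of trajectories needed by EV grows with the horizon exactly as $\log^*T$. Since $\log^*T\le5$ for $T\le2^{65536}$, the practical content lies in the upper bound: long trajectories cost EV almost nothing. The lower bounds concern enormous horizons and show that the remaining dependence cannot be removed without changing the method. We have not studied the iterates of the two-timescale gradient scheme of [1], or the sharpness of Theorem 1 for $K\gg\alpha2^{\log^*H}$.

## References

[1] M. Kaledin, A. Golubev, D. Belomestny. Variance reduction for policy-gradient methods via empirical variance minimization. arXiv:2206.06827.

[2] E. Greensmith, P. Bartlett, J. Baxter. Variance reduction techniques for gradient estimates in reinforcement learning. JMLR, 2004.

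[3] R. Keane, H. O. Gao. Variance reduction for score functions using optimal baselines. arXiv:2212.13587.

[4] Z. Zhao, S. Zhang, K. Wang. Variance-optimal control variates for learning with black-box feedback. arXiv:2610.04766.

[5] D. Belomestny, L. Iosipoi, N. Zhivotovskiy. Variance reduction via empirical variance minimization. arXiv:1712.04667.

[6] A. Rakhlin, K. Sridharan, A. Tewari. Sequential complexities and uniform martingale laws of large numbers. Probab. Theory Related Fields, 2015.

[7] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. arXiv:2101.09054.

[8] O. Ben-Eliezer, E. Yogev. The adversarial robustness of sampling. PODS, 2020.

[9] S. Sabato, N. Tishby. Multi-instance learning with any hypothesis class. JMLR, 2012.

[10] M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. FOCS, 2015.

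[11] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. arXiv:1806.00949.

[12] S. Hanneke, I. Mehalel, S. Moran. Sample complexity of autoregressive reasoning: chain-of-thought vs. end-to-end. arXiv:2604.12013.

[13] D. Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. Inform. and Comput., 1992.

[14] K. Buescher, P. R. Kumar. Learning by canonical smooth estimation I, II. IEEE Trans. Automat. Control, 1996.

[15] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.

---

# Supplementary Materials

## A Proofs

### A.1 Notation and Martingale Bounds

Put $w_t=\gamma^t/\sqrt H$ and
$$W(f)=\sum_tw_tf(S_t)\psi_t,\qquad |f|_X^2=\sum_tw_t^2f(S_t)^2,\qquad |f|^2=\mathbb E|f|_X^2 .$$
The last two are the squared $L^2$ norms for the occupation measure and for its mean. A subscript $k$ denotes evaluation on $X_k$. We use the same notation when $f(S_t)$ is replaced by any bounded $\mathcal F_t$-measurable $f_t$. Note that $h_{b'}-h_b=\sqrt H\,W(b-b')$ and $\mathbb E\|W(f)\|^2\le|f|^2$.

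Parts (a) and (b) below are forms of the inequalities of Pinelis [15] and Lenglart.

**Lemma 6.** *Under Assumption 1:*

*(a) $\mathbb E\exp(\lambda\|W(f)\|-\lambda^2|f|_X^2/2)\le2$ for $\lambda>0$. Hence $\mathbb P(\|W(f)\|>\rho,\ |f|_X\le\sigma)\le2e^{-\rho^2/(2\sigma^2)}$.*

*(b) $\mathbb E\|W(f)\|\le3\,\mathbb E|f|_X$.*

*(c) $\mathbb E\exp(\|h_b\|^2/(CH))\le2$ for each $b\in\mathcal B$. In particular $V(b)\le CH$.*

▷ (a) Let $z$ be a fixed vector and $\xi$ a centered random vector with $\|\xi\|\le a$. The function $y\mapsto\cosh(\lambda\sqrt y)$ is convex and increasing. Also $\|z+\xi\|^2\le\|z\|^2+a^2+2\langle z,\xi\rangle$. The right side lies between $(\|z\|-a)^2$ and $(\|z\|+a)^2$, and its mean is their midpoint. Therefore
$$\mathbb E\cosh(\lambda\|z+\xi\|)\le\cosh(\lambda\|z\|)\cosh(\lambda a).\tag{1}$$
Apply (1) conditionally at each time, and use $\cosh y\le e^{y^2/2}$ and $e^y\le2\cosh y$.

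(b) Stop the martingale just before the predictable sum $\sum w_t^2f_t^2$ exceeds $\rho^2$. Chebyshev's inequality gives
$$\mathbb P(\|W(f)\|>\rho)\le\mathbb P(|f|_X>\rho)+\mathbb E\min(|f|_X^2/\rho^2,1).$$
Integrate over $\rho>0$.

(c) By (a) it suffices to treat $h_0$. Split time into blocks $I_j=\{t<T:2^{-j-1}<\gamma^t\le2^{-j}\}$, so that $|I_j|\le|I_0|\le4H$. For $t\in I_j$ and $s=\min I_j$, write $\gamma^tG_t=\gamma^sG_s-P_t$. Here $P_t=\sum_{s\le t'<t}\gamma^{t'}R_{t'}$ is $\mathcal F_t$-measurable and $|P_t|\le2^{1-j}$. The block's contribution to $h_0$ has norm at most
$$2^{-j}\Big\|\sum_{I_j}\psi_t\Big\|+\Big\|\sum_{I_j}P_t\psi_t\Big\|.$$
By (a), its sub-Gaussian norm is at most $C2^{-j}\sqrt H$. Sum over $j$. □

### A.2 Few Trajectories Are Exceptional

The next lemma uses symmetrization with a large ghost sample, as in the theory of $\varepsilon$-nets.

**Lemma 7.** *Let $\eta\le2^{-11}$ and let $M$ be a positive integer. The probability that some $f\in\mathcal B-\mathcal B$ has $|f|\le\eta^2$ and $|f|_k>\eta$ for all $k\le M$ is at most $2\eta^{M/2-4\alpha}$.*

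▷ Let $n=\lceil14/\eta\rceil\le15/\eta$. Make $X_1,\dots,X_M$ the first column of an $M\times n$ array of independent trajectories. Suppose the event occurs, and fix a witness $f$.

Every other entry satisfies $|f|_X>\eta/2$ with probability at most $4\eta^2$, and $4Mn\eta^2\le M/2$. So, with conditional probability at least $1/2$, at most $2M$ entries of the whole array satisfy $|f|_X>\eta/2$.

Let $Q$ be the average occupation measure of the array. The differences of elements of an $\eta^2$-net in $L^2(Q)$ form a set of at most $\eta^{-4\alpha}$ functions. One of them, $f'$, is within $2\eta^2$ of $f$. Thus $|f-f'|_X>\eta/4$ on at most $64Mn\eta^2\le M/2$ entries. It follows that the set of entries with $|f'|_X>3\eta/4$ has size at most $5M/2$ and contains at least $M/2$ entries of the first column.

Now permute each row independently and uniformly. This changes neither $Q$ nor the law of the array. For a fixed set of at most $5M/2$ entries, the number landing in the first column is a sum of independent Bernoulli variables with total mean at most $5M/(2n)$. It reaches $M/2$ with probability at most $(5e/n)^{M/2}\le\eta^{M/2}$. A union bound over $f'$ finishes the proof. □

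For $K\ge\alpha$ define
$$\eta_0=\Big(\frac{\alpha}{eK}\Big)^8\le2^{-11},\qquad \eta_{j+1}=2^{-1/\eta_j}\le\eta_j^2 .$$
Let $\mathcal N_j$ be a deterministic $\eta_j^2$-net of $\mathcal B$ for $|\cdot|$, of size at most $\eta_j^{-2\alpha}$. Let $b^{(j)}\in\mathcal N_j$ be a point nearest to $b$.

**Lemma 8.** *With probability at least $1-e^{-u}$, every $b\in\mathcal B$ satisfies*
$$\#\{k:\|W_k(b-b^{(0)})\|>\alpha/K\}\le64\alpha(\log^*H+2)+4u .$$

▷ Put $M_j=\lceil32\alpha+2^{-j}u\rceil$. Then $4\alpha\le M_j/8$ and $\binom K{M_j}\le\eta_j^{-M_j/8}$.

Call $k$ *heavy* for $b$ at level $j$ if $|b-b^{(j)}|_k>\eta_j$. By Lemma 7 and a union bound over index sets, some $b$ has $M_j$ heavy indices with probability at most $2\eta_j^{M_j/4}$.

Call $k$ *wild* for $b$ at level $j$ if $f=b^{(j+1)}-b^{(j)}$ satisfies $|f|_k\le2\eta_j$ and $\|W_k(f)\|>4\sqrt{\eta_j}$. For fixed $f$ and $k$, this has probability at most $2e^{-2/\eta_j}\le\eta_{j+1}$ by Lemma 6(a). There are at most $\eta_{j+1}^{-4\alpha}$ such functions $f$. So some $b$ has $M_j$ wild indices with probability at most
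$$\binom K{M_j}\eta_{j+1}^{M_j-4\alpha}\le\eta_j^{M_j/4}.$$

Since $\log(1/\eta_j)\ge8\cdot2^j$, the total failure probability is at most $3e^{-2u}\sum_j\eta_j^8\le e^{-u}$.

Assume no failure occurs. Fix $b$, put $n=\log^*H+1$, and discard the indices that are heavy or wild at some level $j\le n$. There are at most $64\alpha(n+1)+4u$ of them. For each remaining $k$ and each $j<n$ we have $|b^{(j+1)}-b^{(j)}|_k\le2\eta_j$, and hence
$$\|W_k(b^{(j+1)}-b^{(j)})\|\le4\sqrt{\eta_j}.$$

For the remainder $f=b-b^{(n)}$, on trajectory $k$ we have $w_t|f(S_t)|\le\min(\eta_n,2\gamma^t)\le\sqrt{2\eta_n}\,\gamma^{t/2}$. Since $\sum_{t<T}\gamma^{t/2}\le4H$,
$$\|W_k(f)\|\le6H\sqrt{\eta_n}\le\sqrt{\eta_0}.$$
The last step holds because $y=1/\eta_{n-1}\ge\max(H,1/\eta_0)$ and $2^y\ge36y^3$. Summing along the chain gives $\|W_k(b-b^{(0)})\|\le9\sqrt{\eta_0}\le\alpha/K$. □

### A.3 Proof of Theorem 1

By Lemma 6(c) we may assume $m\le cK$ for a small $c$. A failure probability $Ce^{-u}$ then suffices, since we can increase $u$ by a constant. Without Assumption 2, let $b_*$ be any baseline with $V(b_*)\le\inf V+H/K$.

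Put $\Lambda=\log(eK/m)$. Let $Z(b)=h_b/\sqrt H$ for EVm and $Z(b)=(h_b-\nabla J)/\sqrt H$ for EVv. In both cases
$$g(b):=\|Z(b)\|^2-\|Z(b_*)\|^2\quad\text{has mean}\quad\Delta(b):=\frac{V(b)-V(b_*)}H .$$

For $I\subset[K]=\{1,\dots,K\}$, define $q_I(b)^2$ as $\sum_I\|Z_k(b)\|^2$ for EVm and as $\min_z\sum_I\|Z_k(b)-z\|^2$ for EVv. Then $q_I(b)$ is a seminorm of $(Z_k(b))_{k\in I}$, bounded by the Euclidean norm and increasing in $I$. An EV-minimizer minimizes $q_{[K]}$.

**Lemma 9.** *Let $1\le u\le m\le K/256$, and let $\mathcal N\subset\mathcal B$ be deterministic with $|\mathcal N|\le e^{16m}$. With probability at least $1-Ce^{-u}$, we have $\sum_k\|Z_k(b_*)\|^2\le CK$, and every $b\in\mathcal N$ satisfies:*

*(i) $\sum_k\|Z_k(b)\|^2\le q_I(b)^2+Cm\Lambda$ whenever $I$ omits at most $128m$ indices.*

*(ii) $\big|\sum_kg_k(b)-K\Delta(b)\big|\le C\big(m\Lambda+\sqrt{Km\,s(b)}\big)$.*

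*Here, with $W=W(b-b_*)$,*
$$s(b)=\min\{1,\ \Lambda\,\mathbb E\|W\|^2,\ \Lambda^{3/2}\,\mathbb E\|W\|\}.$$
*Moreover, $|\Delta(b)|\le C\sqrt\Lambda\,\mathbb E\|W\|+Cm/K$.*

▷ Let $B=\|Z(b)\|+\|Z(b_*)\|$. Lemma 6(c) gives $\mathbb Ee^{B^2/C_0}\le2$ for an absolute $C_0$. The bound for $b_*$ follows from Chernoff's inequality.

(i) There are at most $e^{Cm\Lambda}$ pairs $(b,I)$. Chernoff's inequality gives $\sum_{k\notin I}\|Z_k(b)\|^2\le Cm\Lambda$ for all of them, which settles EVm.

For EVv we must also bound
$$\frac1{|I|}\Big\|\sum_IZ_k\Big\|^2\le\frac4K\Big\|\sum_{[K]}Z_k\Big\|^2+2\sum_{k\notin I}\|Z_k\|^2 .$$
The $Z_k$ are now centered. Symmetrization and (1) give
$$\mathbb E\cosh\Big(\lambda\Big\|\sum_{[K]} Z_k\Big\|\Big)\le\prod_k\mathbb E\cosh(2\lambda\|Z_k\|)\le e^{CK\lambda^2}.$$
Hence $\|\sum_{[K]} Z_k(b)\|^2\le CKm$ for all $b\in\mathcal N$, with the required probability.

(ii) We have $|g|\le B^2$ and $|g|\le B\|W\|$. Put $g'=g\mathbf 1\{B^2\le2C_0\Lambda\}$ and $\zeta=B^2\mathbf 1\{B^2>2C_0\Lambda\}$. Then $|g-g'|\le\zeta$ and
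$$\mathbb Ee^{\zeta/(2C_0)}\le1+2e^{-\Lambda}\le1+m/K.$$
So $\mathbb E\zeta\le Cm/K$, and $\sum_k\zeta_k\le Cm$ on all of $\mathcal N$ with the required probability.

Also $|g'|\le C\Lambda$ and $|g'|\le C\sqrt\Lambda\|W\|$. Together with $\mathbb EB^4\le C$, these give $\mathbb Eg'^2\le Cs(b)$ and the stated bound on $\Delta(b)$. Bernstein's inequality for $g'$ and a union bound prove (ii). □

▷ *Proof of Theorem 1.* Work on the events of Lemma 8 and of Lemma 9 with $\mathcal N=\mathcal N_0$. Let $\tilde b=\hat b^{(0)}$, and let $I$ be the set of $k$ with $\|W_k(\hat b-\tilde b)\|\le\alpha/K$. This set omits at most $128m$ indices, and
$$q_I(\tilde b)\le q_I(\hat b)+\frac\alpha{\sqrt K}\le q_{[K]}(b_*)+\frac\alpha{\sqrt K}.$$
Squaring and using (i) gives $\sum_kg_k(\tilde b)\le Cm\Lambda$. By (ii),
$$K\Delta(\tilde b)\le C\Big(m\Lambda+\sqrt{Km\,s(\tilde b)}\Big).\tag{2}$$
Since $s\le1$, we get $\Delta(\tilde b)\le C\sqrt{m/K}$.

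Under Assumption 2, the quadratic $\lambda\mapsto\Delta(b_*+\lambda(b-b_*))$ vanishes at $0$ and is nonnegative on $[0,1]$. Its linear coefficient is therefore nonnegative, so $\mathbb E\|W(b-b_*)\|^2\le\Delta(b)$. Thus $s\le\Lambda\Delta$, and (2) gives $\Delta(\tilde b)\le Cm\Lambda/K$.

Finally, $|\Delta(\hat b)-\Delta(\tilde b)|\le C|\hat b-\tilde b|\le C\alpha/K$ by Cauchy–Schwarz. □

### A.4 Searching for a Common Threshold

The lower bounds use $\gamma=1$, actions $\pm1$, and $\pi_\theta(a\mid s)\propto e^{\theta a}$ at $\theta=0$. Then the scores $\psi_t=A_t$ are independent fair signs. The state records the whole history, including finitely many auxiliary random choices. A reward $G$ is drawn with the initial state and paid at the last step. If $y_t$ is the position at time $t$, then
$$h_b=\sum_t(G-b(y_t))A_t,\qquad\mathbb Eh_b=0,\qquad V(b)=\mathbb E\sum_t(G-b(y_t))^2.\tag{3}$$

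Fix $a\ge1$ and $\delta\in(0,1)$. Put $\nu=\lceil24a^2/\delta\rceil$ and take $\ell\le\log^*T-\log^*(2\nu)-1$. Starting from $N_0=1$, define for $1\le j\le\ell$
$$n_j=\nu N_{j-1},\qquad N_j=N_{j-1}2^{n_j},\qquad\tau_j=\Big\lfloor\frac{\delta T}{N_{j-1}n_j}\Big\rfloor .$$
The numbers $\omega_j=2\nu N_j$ satisfy $\omega_j\le2^{\omega_{j-1}}$. Therefore
$$N_{j-1}n_j/\delta\le\omega_{j-1}^2\le\mathrm{tow}(\log^*(2\nu)+j)<T,$$
so $\tau_j\ge1$. Let $\kappa_j$ be the expected positive part of a sum of $\tau_j$ fair signs. Comparing second and fourth moments gives $\kappa_j^2\ge\tau_j/12$. Hence $n_j^2\kappa_j^2\ge\nu\delta T/24\ge a^2T$.

A *level-$j$ search with target $v$*, where $|v|\le a\sqrt T$, splits $[0,1)$ into $N_{j-1}$ equal half-open cells and treats them from left to right. Starting from each cell, it repeats the following step $n=\lfloor|v|/\kappa_j\rfloor\le n_j$ times:

> Stay at the midpoint of the current interval for $\tau_j$ steps, and let $\xi$ be the sum of the actions taken. Keep the right half if $v\xi>0$, and the left half otherwise.

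The search lasts at most $\delta T$ steps and leaves one *final interval* in each cell. Let $F(x)$ be the sum of the actions it takes at positions $\le x$, and let $F^*=\sup_x|F(x)|$. Below, $\|\cdot\|_2$ is the $L^2(\mathbb P)$ norm.

**Lemma 10.** *(a) $\|F^*\|_2\le2|v|+3\sqrt{\delta T}$.*

*(b) Suppose at most $4\delta d\ell$ independent trajectories search, with given targets $v_k$. Each chooses independently and uniformly one of $d$ copies of $[0,1)$, say $i_k$, and one of the $\ell$ levels. Then there is a random $x\in[0,1)^d$ such that, for each of these trajectories,*
$$\|F_k(x_{i_k})-v_k\|_2\le\sqrt\delta\,\big(10\sqrt T+6|v_k|\big).$$

▷ (a) For $x$ in a given cell, the earlier cells contribute the sum of all their actions to $F(x)$, and the later cells contribute nothing. By Doob's inequality, the maximum of these partial sums in absolute value has $L^2$ norm at most $2\sqrt{\delta T}$.

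The cell itself contributes at most $\sum|\xi|$, which has mean $2n\kappa_j\le2|v|$. The variances of these sums add up over all cells to at most $\delta T$. So their largest deviation from the mean has $L^2$ norm at most $\sqrt{\delta T}$.

(b) If $x$ lies in a final interval, its own cell contributes $\sum\xi\mathbf 1\{v\xi>0\}$. The mean of this sum is within $\kappa_j\le\sqrt{\delta T}$ of $v$. As in (a), the supremum $\mathcal E$ of $|F(x)-v|$ over all final intervals satisfies $\|\mathcal E\|_2\le4\sqrt{\delta T}$.

A final interval of level $j$ is dyadic and has length at least $1/N_j$. It therefore contains a whole cell of every higher level. Choosing nested final intervals in increasing order of level, we find in each copy a point that lies in a final interval of every search whose pair (copy, level) is not shared.

A given trajectory shares its pair with probability at most $4\delta$, and
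$$|F_k(x_{i_k})-v_k|\le\mathcal E_k+\mathbf 1\{\text{shared}\}(|v_k|+F_k^*).$$
Apply (a) conditionally on the chosen pairs. □

### A.5 Proof of Theorem 2

▷ Put
$$\delta=10^{-8},\quad p=\frac{\delta m}K,\quad a=p^{-1/2},\quad v=a\sqrt T,\quad\ell=\lceil\tfrac12\log^*T\rceil,\quad T_1=T-\lfloor\delta T\rfloor,$$
and $\Lambda=\log(eK/m)\le\log(1/p)$. Since $1/p\le10^8\,2^{\log^*T}$, this $\ell$ is admissible for $T\ge C$.

**The MDP.** Let $G$ be a fair sign. The trajectory rests at position $(1,0)$ for $T_1$ steps, with action sum $U$. By the Berry–Esseen theorem, the event $GU\ge\sqrt{T_1\log(1/p)}$ has probability at least $2p-T_1^{-1/2}\ge p$. Thin this event with an independent coin so that it has probability exactly $p$, and call the trajectory *active* when it occurs.

An active trajectory then searches with target $v$, in a uniform copy and at a uniform level. All other time is spent at $(1,0)$.

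Since $GU$ is independent of $G$, so are the positions. By (3),
$$V(b_{\lambda,x})=T+\mathbb E\sum_tb_{\lambda,x}(y_t)^2\ge T+\lambda^2T/2.\tag{4}$$
Thus $b_*=0$ and $V(b_*)=T$.

Write $h_k=h_0(X_k)$, and let $O_k$ be the sum of the actions taken at $(1,0)$. Put $Y_k(x)=O_k+F_k(x_{i_k})$, with $F_k=0$ for inactive $k$. Then
$$KV^{EVm}(b_{\lambda,x})=\text{const}-2\lambda\Gamma_1(x)+\lambda^2\Gamma_2(x),\qquad\Gamma_1=\sum_kh_kY_k,\quad\Gamma_2=\sum_kY_k^2 .$$
Each of the five probabilistic estimates below fails with probability at most $0.01$.

**Bound for $\Gamma_2$.** By Lemma 10(a), $\mathbb E\sup_x\Gamma_2\le2KT+50Kpv^2=52KT$. Hence $\sup_x\Gamma_2\le\bar\Gamma_2:=5200KT$.

**Bound for $\Gamma_1$.** Since $m\ge C$, the number of active trajectories lies between $\delta m/2$ and $2\delta m\le4\delta d\ell$. Condition on the rewards, the first $T_1$ steps and the active set, and take $x^\circ$ from Lemma 10(b).

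For active $k$, write $h_k=G_k(U_k+U_k')$, where $\|U_k'\|_2\le\sqrt{\delta T}$ and $G_kU_k=|U_k|\ge\sqrt T$. Conditionally,
$$\mathbb E\big|h_kF_k(x^\circ_{i_k})-v|U_k|\big|\le16\sqrt\delta\,v|U_k|+5v\sqrt{\delta T}\le21\sqrt\delta\,v|U_k| .$$
Markov's inequality gives
$$\sum_{\text{active}}h_kF_k(x^\circ_{i_k})\ge\frac v2\sum_{\text{active}}|U_k|\ge cT\sqrt{Km\Lambda}.$$

Next, $\mathbb Eh_kO_k=\mathbb E[G\cdot\#\{t:y_t=(1,0)\}]=0$, and $\mathbb Eh_k^2O_k^2\le CT^2$ by Lemma 6. So $|\sum_kh_kO_k|\le CT\sqrt K$.

For EVv, centering decreases $\Gamma_2$ and changes $\Gamma_1$ by $K^{-1}(\sum h_k)(\sum Y_k)$. We have $|\sum h_k|\le10\sqrt{KT}$ by Chebyshev's inequality, and $|\sum Y_k|\le\sqrt{K\bar\Gamma_2}$. So this change is also at most $CT\sqrt K$.

Since $m\ge C$, for both criteria we obtain $\Gamma_1(x^\circ)\ge\bar\Gamma_1:=cT\sqrt{Km\Lambda}$.

**The minimizer.** Put $\lambda^\circ=\bar\Gamma_1/\bar\Gamma_2\le1$. Compared with $\lambda=0$, the pair $(\lambda^\circ,x^\circ)$ lowers $K$ times the criterion by at least $(\lambda^\circ)^2\bar\Gamma_2$. A minimizer $(\hat\lambda,\hat x)$ with $|\hat\lambda|<1$ is stationary in $\lambda$, so it lowers this quantity by exactly $\hat\lambda^2\Gamma_2(\hat x)\le\hat\lambda^2\bar\Gamma_2$. Hence every minimizer has $|\hat\lambda|\ge\lambda^\circ$, and (4) gives excess variance at least $cTm\Lambda/K$. □

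### A.6 Proof of Theorem 3

▷ **Part (a).** We adapt the fractional covers of [7] to vector-valued scores. Let $L\ge1$ bound the Littlestone dimension, and put
$$\Omega(\eta)=\sup\{\|W(b-b')\|:b,b'\in\mathcal B,\ |b-b'|_X\le\eta\}.$$
We claim that, for $\eta\le1$,
$$\mathbb E\,\Omega(\eta)\le CL\sqrt\eta.\tag{5}$$
Given (5), Markov's inequality yields $\max_k\Omega_k(\eta_0)\le\alpha/K$ except with probability $CL\alpha^3/K^2$. In Lemma 8 we then need to discard only the indices that are heavy at level $0$, of which there are at most $32\alpha+u$. The proof of Theorem 1 applies without the term $\alpha\log^*H$, which gives (a).

To prove (5), associate with each set $I$ of *marked* times a sequence $f^I$, as follows. Start with $\mathcal C=\mathcal B$. At time $t$, *predict* a label at $y_t$ whose subclass of $\mathcal C$ has the largest Littlestone dimension, breaking ties in a fixed way. If $t\notin I$, let $f^I_t$ be the prediction. If $t\in I$, let $f^I_t$ be the other label, and restrict $\mathcal C$ to that label. Each $f_t^I$ is $\mathcal F_t$-measurable, and each restriction lowers the dimension of a nonempty $\mathcal C$.

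Let $\Pi$ mark each time independently with probability $1/(2T)$. Given $b$ and the trajectory, let $Q_{b,j}$ proceed through time and mark each disagreement between the prediction and $b(y_t)$ with probability $p_j=\min(1,4^j/T)$.

Under $Q_{b,j}$ the class $\mathcal C$ always contains $b$, so $|I|\le L$. The expected number of unmarked disagreements is then at most $L(1-p_j)/p_j$. Consequently
$$\frac{Q_{b,j}(I)}{\Pi(I)}\le2(2Tp_j)^L\le4^{(j+1)L},\qquad\mathbb E_{Q_{b,j}}|f^I-b|_X^2\le L4^{-j},$$
and $f^I=b$ along the trajectory once $4^j\ge T$.

Define
$$\Xi_j=\mathbb E_{I,I'\sim\Pi}\exp\Big(2^j\|W(f^I-f^{I'})\|-\tfrac124^j|f^I-f^{I'}|_X^2\Big).$$
By Lemma 6(a), $\mathbb E\,\Xi_j\le2$. Fix the trajectory and let $I\sim Q_{b,j}$. Independently, let either $I'\sim Q_{b,j-1}$, or $I'\sim Q_{b',j}$ with $|b-b'|_X\le2^{-j}$. In both cases $\mathbb E_{I,I'}|f^I-f^{I'}|_X^2\le10L4^{-j}$. Jensen's inequality and the density bound give
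$$\mathbb E_{I,I'}\|W(f^I-f^{I'})\|\le\beta_j:=2^{-j}\big(5L+3(j+1)L+\Xi_j\big).$$
Telescoping the approximations of $b$ and $b'$ from level $i$ onward gives $\Omega(2^{-i})\le\beta_i+2\sum_{j>i}\beta_j$. The right side has mean at most $CL(i+1)2^{-i}$, which proves (5).

**Part (b).** The upper bound is Theorem 1. For the lower bound, let $d$ be the VC dimension.

By a theorem of Shelah and Hodges [11, Theorem 3], infinite Littlestone dimension yields arbitrarily long sequences $z_1,\dots,z_n$ on which $\mathcal B$ realizes all the thresholds $z_i\mapsto\mathbf 1\{i\le j\}$, $1\le j\le n$. By Ramsey's theorem we may assume that the set $\Sigma$ of patterns realized on an increasing $(2d+2)$-tuple does not depend on the tuple.

We use the standard alternation argument from model theory. The pattern $1010\ldots10$ is not in $\Sigma$. Otherwise the $d+1$ points $z_2,z_5,\dots,z_{3d+2}$ would be shattered: pair each point with its right neighbour to label it $1$, or with its left neighbour to label it $0$.

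Let $\sigma$ be the longest prefix of $1010\ldots$ that begins a member of $\Sigma$, and let $r\le2d+1$ be its length. Call $b$ *good* if it has pattern $\sigma$ on $z_1,\dots,z_r$. Good baselines exist. By maximality of $r$, they all equal $\sigma_r$ on $z_{r+1},\dots,z_{n-2d-2}$.

Take $\delta=10^{-8}/(2d+1)$, $a=\delta^{-1/2}$, the largest admissible $\ell=\log^*T-O_d(1)$, and $K=\lfloor\delta\ell\rfloor$. Searches visit only multiples of $1/N_\ell$. Taking $n$ large, identify these, in order, with $z_{r+1},\dots,z_{r+N_\ell}$. For each $x\in[0,1)$, some $b_x\in\mathcal B$ then equals $1$ on $z_1,\dots,z_r$ and $\mathbf 1\{y\le x\}$ on the search positions.

A trajectory draws $i\le r$ uniformly and has reward $G=(1+\sigma_i)/3$. It rests at $z_i$ for $T-\lfloor\delta T\rfloor$ steps, with action sum $U$. It then searches at a uniform level with target
$$v=(G-1)U\,\mathbf 1\{|U|\le a\sqrt T\},$$
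and spends any remaining time at $z_i$. Let $U'$ be the sum of the last $\lfloor\delta T\rfloor$ actions, and $U''$ the sum of those among them taken at $z_i$. Then
$$h_{b_x}=(G-1)U\mathbf 1\{|U|>a\sqrt T\}+GU'-U''-(F(x)-v).$$

Choose $x$ by Lemma 10(b) with one copy, conditionally on the targets. Since $\mathbb EU^4\le3T^2$, we get $\|h_{b_x}(X_k)\|_2\le(\sqrt3+2+16)\sqrt{\delta T}$ for every $k$. So, with probability at least $0.9$, both criteria at $b_x$ are at most $4000\,\delta T<T/20$.

All good baselines agree on the positions used, so they define one and the same estimate $h$. By (3) and Lemma 6, $\mathbb Eh=0$, $\mathbb Eh^2\ge T/9$ and $\mathbb Eh^4\le CT^2$. For $K\ge C$, Chebyshev's inequality shows that both criteria at $h$ exceed $T/20$ with probability at least $0.9$. Thus, with probability at least $0.8$, no EV-minimizer is good.

By (3), a good baseline has $V\le T/9+\delta T/3$, and any other has $V\ge T/9+(1-\delta)T/(3r)$. The gap is at least $T/(12d+6)$. Hence $K_{\mathcal B}(T,\varepsilon)>\lfloor\delta\ell\rfloor$ for $\varepsilon<1/(12d+6)$ and large $T$.

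**Part (c).** Start uniformly at one of $2K$ shattered points, never move, and take $G=0$. Choose a baseline equal to $0$ on the visited points and to $1$ on the other shattered points. It makes both criteria zero and has excess variance at least $T/2$. □

### A.7 Proof of Theorem 4

▷ We use the relative deviation inequality of Pollard and Haussler [13]. Suppose a class of $[0,2]$-valued functions has $L^1$ covering numbers at most $N(\cdot)$ under every probability measure. Then, except with probability $CN(c\rho)e^{-cK\rho}$, every member has expectation at most $\rho$ plus three times its mean on $K$ independent points.

Make the reductions of Section A.3 with the new value of $m$. By the triangle inequality and Assumption 3, the functions $X\mapsto|b-b_*|_X$ have covering numbers at most $\rho^{-\alpha}$. Apply the inequality to the first batch with $\rho=Cm/K$. The net point $b'$ nearest to $b_*$ then satisfies $\mathbb E|b'-b_*|_X\le Cm/K$. By Lemma 6(b),
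$$\mathbb E\|W(b'-b_*)\|\le Cm/K .$$

Condition on the first batch and apply Lemma 9 to the net, which has at most $e^m$ elements. We have $s(b')\le C\Lambda^{3/2}m/K$ and $|\Delta(b')|\le C\sqrt\Lambda\,m/K$. So (ii) gives $\sum_kg_k(b')\le Cm\Lambda$.

The output $\hat b$ satisfies $q_{[K]}(\hat b)\le q_{[K]}(b')$, so (i) gives $\sum_kg_k(\hat b)\le Cm\Lambda$. Hence (2) holds for $\hat b$, and both bounds follow as before. □

### A.8 Proof of Proposition 5

▷ The identity is (3). The loss $T^{-1}\sum_t(G_t-b(S_t))^2$ takes values in $[0,4]$ and is $4$-Lipschitz in $b$ for $|\cdot|_X$. The loss class therefore has $L^2$ covering numbers at most $(C/\rho)^{Cd}$ under every distribution of trajectories. Dudley's entropy bound and the bounded differences inequality give
$$\sup_b|V^{A2C}(b)-V(b)|\le CT\sqrt{(d+u)/K}$$
with probability at least $1-e^{-u}$. The excess variance of a minimizer is at most twice this supremum. □
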